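\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\OO}{\mathrm{O}}

\title{Exact universal moment matching for continuous distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Affine moment matching is biased, and Liu showed that only normal distributions give it an asymptotic guarantee of variance reduction. We show that both limitations come from the affine form of the adjustment. For every bounded continuous distribution, every order $t$ and all large $N$, there are $N$ random points, each with the given distribution, whose sample moments up to order $t$ are exact. Their plain average has, for every square integrable integrand, exactly the variance of the optimal polynomial control variate estimator. Boundedness is necessary for this identity. For unbounded continuous distributions with finite moments, the identity holds up to a superpolynomially small error, and the variance still never exceeds that of plain Monte Carlo. Such a guarantee requires about as many samples as there are moments. For the $n$-dimensional normal distribution, we show that allowing a factor $1+\varepsilon$ in the guarantee lowers the sample size from order $n^{t}$ to order $n^{t-1}$. This is achieved by moving an independent sample through a distance of the smallest possible order.
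\end{abstract}

\section{Introduction}

Moment matching replaces a Monte Carlo sample by one whose low order sample moments equal their known values. It is widely used in derivatives pricing; see \cite{Bar95,BBG97,DS98} and the account in \cite{Gla04}. Its attraction is that it can be built into the sample generator: the integrand plays no part in the construction, and the estimator remains an average with equal weights. It also has three known defects. The estimator is biased, its variance may exceed that of plain Monte Carlo, and the usual formula for the standard error no longer applies.

Liu \cite{Liu25} asked when variance reduction can be guaranteed without knowing the integrand. For the affine adjustments that match the mean, or the mean and the covariance, the answer is that normal distributions are the only ones with such a guarantee. The guarantee is asymptotic. It holds up to a factor $A_N$ that tends to $1$ as the sample size $N$ grows, with the integrand and the dimension fixed. For other distributions, \cite{Liu25} matches the moments of an auxiliary normal variable, which leaves the moments of the distribution itself unmatched. This leaves open whether some other form of moment matching is free of all three defects.

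Our main results are Theorem \ref{thm:1} and Theorem \ref{thm:2}. Theorem \ref{thm:1} answers this question for moments of every order and for all continuous distributions with finite moments. The factor $A_N$ is exactly $1$, for all integrands at once. For bounded distributions, Corollary \ref{cor:1} gives an unbiased estimate of the simulation variance from a single run. Proposition \ref{prop:trace} shows that $A_N=1$ limits the number of matched moments to about $N$. Theorem \ref{thm:2} shows that, for normal distributions in dimension $n$, a factor $A_N=1+\varepsilon$ raises this number to order $\varepsilon nN$.

Several parts of these conclusions are known separately. Regression on control variates attains the optimal variance asymptotically, with unequal weights and a bias \cite{Gla04,PS19}. The rule of \cite{EZ60} is exact and unbiased, but its weights are random and may be negative. Exact equal weight rules, called designs, exist in great generality \cite{SZ84}, and local limit theorems are used to construct designs in \cite{KLP17}. For the normal distribution, designs with $\OO(n^{t-1})$ points are given in \cite{Dil25}; see also \cite{Kup06}. These results on designs contain no variance guarantee. Discrepancy methods \cite{HSSZ24,BJ24} balance statistics approximately, with a worst case variance bound larger than that of independent sampling. The closest precedent for Theorem \ref{thm:1} is balanced sampling from finite populations \cite{Haj64,DT04,DT05}, where the residual variance appears as an approximation to the true variance. Finally, the existence of $N$ variables with a given law and a constant sum is called complete mixability. It holds for large $N$ when the law has a density bounded below on a bounded interval \cite{PWW13}, and \cite{Wan15} asks whether the lower bound can be dropped. The case $t=1$ of Theorem \ref{thm:1} shows that it can, in every dimension.

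We now fix notation. Let $X$ be a random vector in $\R^n$ whose law $\mu$ has a nonzero absolutely continuous part. Let $t\ge1$ and assume $\E|X|^{2t}<\infty$. Denote by $\mathcal P_t$ the polynomials of degree at most $t$, and put $m=\binom{n+t}{t}-1$. Choose $T=(T_1,\dots,T_m)^\T$ so that $1,T_1,\dots,T_m$ is an orthonormal basis of $\mathcal P_t$ in $L^2(\mu)$, and let $K(x,y)=T(x)\cdot T(y)$. For $f\in L^2(\mu)$, let
\[
\sigma_t^2(f)=\min_{g\in\mathcal P_t}\Var[f(X)-g(X)]=\Var[f(X)]-|\E[T(X)f(X)]|^2 .
\]
Thus $\sigma_t^2(f)/N$ is the variance of plain Monte Carlo with the best control variate in $\mathcal P_t$, if that control variate were known in advance. For normal $X$ and $t=1,2$, the quantity $\sigma_t^2(f)$ is the limiting variance found in \cite{Liu25}. We write $\|\cdot\|_p$ for $L^p$ norms and $\|\cdot\|$ for operator norms.

\begin{defn}
A \emph{sample} of $\mu$ of size $N$ is a family $\tilde X(1),\dots,\tilde X(N)$ of possibly dependent random vectors, each with law $\mu$. It defines the unbiased estimator
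\[
\tilde I_N(f)=\frac1N\sum_{k=1}^Nf(\tilde X(k)).
\]
The \emph{matching event} $\mathcal M_t$ is the event that $\tilde I_N(g)=\E[g(X)]$ for all $g\in\mathcal P_t$.
\end{defn}

\begin{defn}
A sample is \emph{universal} if
\begin{equation}\label{eq:univ}
\Var[\tilde I_N(f)]\le\frac1N\Var[f(X)]\qquad\text{for all }f\in L^2(\mu).
\end{equation}
It is \emph{perfect of order $t$} if
\begin{equation}\label{eq:perf}
\Var[\tilde I_N(f)]=\frac1N\sigma_t^2(f)\qquad\text{for all }f\in L^2(\mu).
\end{equation}
\end{defn}

A perfect sample is universal. Since $\sigma_t$ vanishes on $\mathcal P_t$, it also satisfies $\PP(\mathcal M_t)=1$.

\section{Main results}

This section states the results. They are proved in Section \ref{sec:3} and Section \ref{sec:4}.

\begin{thm}\label{thm:1}
Let $t\ge1$. Suppose that $\E|X|^{2t}<\infty$ and that the law $\mu$ of $X$ has a nonzero absolutely continuous part.

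(i) If $X$ is bounded, then $\mu$ has a perfect sample of order $t$ of every sufficiently large size $N$.

(ii) Conversely, if $\mu$ has a perfect sample of order $t$ and size $N$, then $K(x,x)\le N-1$ on the support of $\mu$. In particular, $X$ is bounded.

(iii) If $X$ has finite moments of all orders, then for every sufficiently large $N$ there is a universal sample of size $N$ such that, for every $A>0$ and all $f\in L^2(\mu)$,
\[
\PP(\mathcal M_t)\ge1-CN^{-A},\qquad\big|N\Var[\tilde I_N(f)]-\sigma_t^2(f)\big|\le CN^{-A}\Var[f(X)].
\]
Here $C$ depends only on $\mu$, $t$ and $A$.
\end{thm}

\begin{rem}
The density need not be smooth, and the support need not be connected. The exceptional event in (iii) cannot be removed when $X$ is unbounded and $t\ge2$, because $|\tilde X(1)|^2\le N\E|X|^2$ on $\mathcal M_t$.
\end{rem}

\begin{rem}
The proofs of (i) and (iii) use polynomials only to show that some sum of independent copies of $T(X)$ has a nonzero absolutely continuous part. They apply to any vector $T(X)$ of statistics with this property that is bounded or, respectively, has finite moments. One may therefore match, for instance, the payoffs of calibration instruments.
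\end{rem}

The identity (\ref{eq:perf}) determines the joint law of two randomly chosen points of the sample. This gives an error estimate of Horvitz--Thompson type, which needs no further evaluations of $f$.

\begin{cor}\label{cor:1}
Consider a perfect sample with $N-1>\max_{x\in\mathrm{supp}(\mu)}K(x,x)$. Write $f_k=f(\tilde X(k))$ and $K_{kl}=K(\tilde X(k),\tilde X(l))$. For every $f\in L^2(\mu)$, the statistic
\[
\hat\sigma^2=\frac1N\sum_kf_k^2-\frac1N\sum_{k\ne l}\frac{1+K_{kl}}{N-1-K_{kl}}f_kf_l
\]
satisfies $\E(\hat\sigma^2)=N\Var[\tilde I_N(f)]$. Moreover, $\hat\sigma^2\to\sigma_t^2(f)$ in probability as $N\to\infty$.
\end{cor}

An elementary trace bound limits what any universal sample can achieve.

\begin{prop}\label{prop:trace}
For a universal sample and orthonormal functions $g_1,\dots,g_M\in L^2(\mu)$ of mean zero,
\[
\sum_{i=1}^M\big(1-N\Var[\tilde I_N(g_i)]\big)\le N-1 .
\]
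\end{prop}

Since $M$ is arbitrary, no sample satisfies $N\Var[\tilde I_N(f)]\le c\,\sigma_t^2(f)$ for all $f$ with $c<1$. The constant in (\ref{eq:perf}) is therefore optimal. Also, a universal sample that halves the variance of every polynomial in $\mathcal P_t$ must have $N>m/2$, which is of order $n^t$. The next theorem removes a factor $n$ by relaxing (\ref{eq:univ}) slightly. To measure how far a sample is from given independent points $X(1),\dots,X(N)$, we use the mean squared displacement per coordinate,
\[
D^2=\frac1{nN}\sum_{k=1}^N\E|\tilde X(k)-X(k)|^2 .
\]

\begin{thm}\label{thm:2}
For every $t\ge2$ there are constants $C_t,c_t>0$ with the following properties. Let $\mu$ be the standard normal distribution on $\R^n$, and let $X(1),\dots,X(N)$ be independent with law $\mu$.

(i) Let $L\ge n+\log N$, and suppose that $\varepsilon:=C_tL^{t-1}/N\le1/2$. From $X(1),\dots,X(N)$ and auxiliary randomness one can construct a sample of $\mu$ with
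\[
\PP(\mathcal M_t)\ge1-e^{-L},\qquad D^2\le\frac2N\binom{n+t-1}{t-1},
\]
such that, for all $f\in L^2(\mu)$,
\begin{align}
N\Var[\tilde I_N(f)]&\le(1+\varepsilon)\Var[f(X)],\label{eq:g1}\\
\big|N\Var[\tilde I_N(f)]-\sigma_t^2(f)\big|&\le\varepsilon\,\sigma_t^2(f)+e^{-L}\Var[f(X)].\label{eq:g2}
\end{align}

(ii) Conversely, let $n\ge t$, and let a sample of $\mu$ be coupled with $X(1),\dots,X(N)$ in any way. If $N\Var[\tilde I_N(g)]\le\frac14\Var[g(X)]$ for all $g\in\mathcal P_t$, then
\[
D^2\ge c_t\min\big(1,n^{t-1}/N\big).
\]
\end{thm}

\begin{rem}
As $n\to\infty$, an adjustment with $D\to0$ can thus attain the variance $\sigma_t^2(f)/N$ asymptotically, uniformly over $\Var[f(X)]\le1$, if and only if $N/n^{t-1}\to\infty$. In the range $n^{t-1}\ll N\ll n^t$, a regression on the same control variates has more unknowns than observations. Part (ii) concerns adjustments of an independent sample, and is not a lower bound on the size of designs.
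\end{rem}

\section{Proof of main results: general distributions}\label{sec:3}

Theorem \ref{thm:1} will be reduced to first order moment matching in $\R^m$. There we proceed in two steps. Conditioning a reweighted independent sample on its sum gives the correct marginals, and pair correlations that are nearly correct. This step is a continuous analogue of rejective sampling \cite{Haj64}. We then couple two such samples so that the correlations between them cancel the remaining error.

Fix a bounded Borel set $E_0\subset\R^m$ and a nonzero measure $\lambda_0$ on $E_0$ with a bounded density. Put $R=N^{1/20}$. We call a probability measure $\lambda$ on $\R^m$ \emph{admissible for $N$} if it is supported in $\{|x|\le R\}$, has mean zero and covariance $\Sigma$ with $\frac12I\preceq\Sigma\preceq2I$, and satisfies $\frac12\lambda_0\le\lambda|_{E_0}\le2\lambda_0$. Until the proof of Theorem \ref{thm:1}, all constants depend only on $m$, $E_0$ and $\lambda_0$, and $N$ is assumed to exceed such a constant.

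For $f\in L^1(\lambda)$, let
\[
f^\perp(x)=f(x)-\int f\,d\lambda-x^\T\Sigma^{-1}\int x'f(x')\,\lambda(dx').
\]
This projection is self-adjoint, annihilates affine functions, is bounded on $L^1(\lambda)$, and satisfies $\|f^\perp\|_\infty\le CR\|f\|_\infty$. For a function $h(x,x')$, we write $h^{\perp\perp}$ for the result of applying it in both variables.

\begin{prop}\label{prop:core}
Every admissible $\lambda$ has a sample $x_1,\dots,x_N$ such that $\Var[\sum_kf(x_k)]=N\|f^\perp\|_2^2$ for all $f\in L^2(\lambda)$.
\end{prop}

Let $B$ be $\lfloor N/2\rfloor$ or $\lceil N/2\rceil$, let $\theta=\lambda_0(E_0)/16$, and let
\[
\mathcal W=\Big\{w\in L^\infty(\lambda):\ \|w-1\|_\infty\le\tfrac12,\ \int w\,d\lambda=1,\ \int xw\,d\lambda=0\Big\}.
\]
We need the following local limit estimate, which is proved in Appendix 1.

\begin{lem}\label{lem:llt}
Let $w\in\mathcal W$, $B/2\le j\le B$ and $2\le b\le\theta B$. Take $j$ independent points with law $w\lambda$. On the event that at least $b$ of them lie in $E_0$, their sum has a continuous sub-probability density $p_{j,b}\le CB^{-m/2}$. Moreover, for $|y|\le2R$,
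\begin{equation}\label{eq:llt}
p_{B-2,b}(-y)=q\big(1+F_1(y)+F_2(y)+F_3(y)+\OO(R^4B^{-2})\big).
\end{equation}
Here $q\ge cB^{-m/2}$, and $F_k$ is a homogeneous polynomial of degree $k$. They do not depend on $b$, and $|F_1|+|F_2|\le CR^2/B$ and $|F_3|\le CR^3B^{-3/2}$ for $|y|\le2R$.
\end{lem}

\begin{lem}\label{lem:block}
There is an exchangeable law $Q$ on $\{x_1+\dots+x_B=0\}$, with marginals $\lambda$, that has the following properties.

(a) The pair $(x_1,x_2)$ has a bounded density $\pi$ with respect to $\lambda\otimes\lambda$, and $\|\pi^{\perp\perp}\|_\infty\le CR^6B^{-2}$.

(b) There is $w\in\mathcal W$ with $\|w-1\|_\infty\le CR^2/B$ such that, given $x_1$, any $a\le\theta B/4$ other points have density at most $C$ with respect to $(w\lambda)^{\otimes a}$.
\end{lem}

\begin{proof}
Let $w\in\mathcal W$ and $\nu=w\lambda$. For $0\le a\le\theta B/2$, put
\[
G_w(x_1,\dots,x_a)=p_{B-a,b}(-x_1-\dots-x_a),\qquad b=\theta B-\#\{k\le a:x_k\in E_0\}.
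\]
Write $Z_w$ for the value at $a=0$. Integrating one variable of $G_w$ against $\nu$ gives $G_w$ in the remaining variables. Hence (\ref{eq:llt}) gives
\begin{equation}\label{eq:GZ}
G_w(x)/q=1+\OO(R^2/B),\qquad Z_w/q=1+\OO(R^2/B).
\end{equation}
Condition $\nu^{\otimes B}$ on the event that at least $\theta B$ points lie in $E_0$ and $|\sum_kx_k|\le\eta$. Let $Q_w$ be a weak limit point as $\eta\to0$. It is exchangeable and supported on $\{\sum_kx_k=0\}$. Since the densities $p_{j,b}$ are bounded and continuous, its $a$-point marginal has density
\begin{equation}\label{eq:marg}
G_w(x_1,\dots,x_a)/Z_w\le C
\end{equation}
with respect to $\nu^{\otimes a}$.

The one-point marginal of $Q_w$ equals $\lambda$ exactly when $w$ is a fixed point of
\[
\Psi(w)(x)=1+w(x)\big(1-G_w(x)/Z_w\big).
\]
This marginal has mass one, and it has mean zero by exchangeability. Together with (\ref{eq:GZ}), this shows that $\Psi$ maps $\mathcal W$ into itself, with $\|\Psi(w)-1\|_\infty\le CR^2/B$.

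We show that $\Psi$ is a contraction. Let $v$ be orthogonal to the affine functions, with $\|v\|_\infty\le1$. As functions of $w$, the quantities $G_w(x)$ and $Z_w$ are diagonal values of bounded symmetric multilinear forms on $L^\infty(\lambda)$, of orders $B-1$ and $B$. Their derivatives in the direction $v$ are
\[
\dot G(x)=(B-1)\int G_w(x,x')v(x')\,\lambda(dx'),\qquad\dot Z=B\iint G_w(x,x')v(x')\,\lambda(dx')\,\nu(dx).
\]
Insert (\ref{eq:llt}) with $y=x+x'$. The terms that are affine in $x'$ integrate to zero. With $c_v=\int F_2v\,d\lambda=\OO(R^2/B)$, we find that both $\dot G(x)/q$ and $\dot Z/q$ equal $Bc_v+\OO(R^3B^{-1/2})$. By (\ref{eq:GZ}), the leading terms cancel in the derivative of $G_w(x)/Z_w$, which is therefore
\[
\OO(R^3B^{-1/2}+R^4B^{-1})=\OO(R^3B^{-1/2}).
\]
So $\Psi$ has Lipschitz constant $\OO(R^3B^{-1/2})$ on the closed convex set $\mathcal W$. Let $w$ be its fixed point, and let $Q=Q_w$.

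Property (b) follows from (\ref{eq:GZ}) and (\ref{eq:marg}). For (a), expand the product $\pi(x,x')=w(x)w(x')G_w(x,x')/Z_w$ to obtain
\[
\pi(x,x')=\mathrm{const}+w(x)+w(x')+(F_1+F_2+F_3)(x+x')+\OO(R^4B^{-2}).
\]
A monomial of degree at most $3$ in $(x,x')$ is affine in $x$ or in $x'$. Hence only the error term contributes to $\pi^{\perp\perp}$, and (a) follows.
\end{proof}

The next lemma is an inequality of Marcinkiewicz--Zygmund type. It says that the affine functions are the only functions whose sums fail to fluctuate under $Q$.

\begin{lem}\label{lem:mz}
For every $g\in L^1(\lambda)$,
\[
\E_Q\Big|\sum_{k=1}^Bg(x_k)\Big|\ge\frac14B^{1/4}\|g^\perp\|_1 .
\]
\end{lem}

\begin{proof}
Let $e=(\mathrm{sign}\,g^\perp)^\perp$ and $S=\sum_ke(x_k)$. Then $\|e\|_\infty\le CR$ and $\int eg^\perp d\lambda=\|g^\perp\|_1$. Since $\E(x_2\mid x_1)=-x_1/(B-1)$, the symmetric operator with kernel $\pi$ preserves the affine functions. It therefore preserves their orthogonal complement, and
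\[
\E(S\mid x_1)=e(x_1)+(B-1)\int\pi^{\perp\perp}(x_1,x')e(x')\,\lambda(dx')=e(x_1)+\OO(R^7/B).
\]
Next, split $x_2,\dots,x_B$ into a bounded number of groups of size at most $\theta B/4$. We have $\int ew\,d\lambda=\OO(R^3/B)$. Lemma \ref{lem:block}(b), applied to each group, and the fourth moment bound for independent sums give $\E(S^4\mid x_1)\le CB^2R^4$.

Put $u=S\,1_{\{|S|\le B^{3/4}\}}$. Then $\E(|S-u|\mid x_1)\le CR^4B^{-1/4}$, which tends to zero. For large $N$ we thus have $|\E(u\mid x_k)-e(x_k)|\le1/2$ for every $k$. Consequently,
\[
B^{3/4}\,\E\Big|\sum_kg^\perp(x_k)\Big|\ge\E\Big[u\sum_kg^\perp(x_k)\Big]\ge\frac B2\|g^\perp\|_1 .
\]
Finally, $\sum_kx_k=0$ implies $\sum_kg^\perp(x_k)=\sum_kg(x_k)-\E\sum_kg(x_k)$. The $L^1$ norm of this variable is at most $2\E|\sum_kg(x_k)|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:core}]
Let $B_1=\lfloor N/2\rfloor$ and $B_2=\lceil N/2\rceil$. Let $Q_1,Q_2$ be the laws given by Lemma \ref{lem:block}, with pair densities $\pi_1,\pi_2$, and put
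\[
r=B_1(B_1-1)\pi_1^{\perp\perp}+B_2(B_2-1)\pi_2^{\perp\perp}.
\]
Then $r=r^{\perp\perp}$ and $\|r\|_\infty\le CR^6$. Let $(\mathbf x,\mathbf x')$ have law $Q_1\otimes Q_2$. For $h\in L^1(\lambda\otimes\lambda)$, put $U_h=\sum_{k,l}h(x_k,x_l')$. Apply Lemma \ref{lem:mz} first to $\mathbf x$ and then to $\mathbf x'$. By Fubini's theorem,
\[
\E|U_h|\ge\tfrac1{16}(B_1B_2)^{1/4}\|h^{\perp\perp}\|_1 .
\]
Therefore, for large $N$,
\[
\Big|\frac12\int hr\,d\lambda^{\otimes2}\Big|=\Big|\frac12\int h^{\perp\perp}r\,d\lambda^{\otimes2}\Big|\le CR^6N^{-1/2}\,\E|U_h|\le\frac14\E|U_h| .
\]
By the Hahn--Banach theorem, there is $\rho_0\in L^\infty(Q_1\otimes Q_2)$ with $|\rho_0|\le1/4$ such that $\E(\rho_0U_h)=-\frac12\int hr\,d\lambda^{\otimes2}$ for all $h$. Set
\[
\rho=\rho_0-\E(\rho_0\mid\mathbf x)-\E(\rho_0\mid\mathbf x')+\E\rho_0 .
\]
Since $|\rho|\le1$, the measure $(1+\rho)\,Q_1\otimes Q_2$ is a coupling of $Q_1$ and $Q_2$. Its $N$ points form our sample.

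Let $f\in L^2(\lambda)$ have mean zero. In each block the sum of $f$ equals the sum of $f^\perp$. Hence the variances of the two block sums add up to
\[
N\|f^\perp\|_2^2+\int(f\otimes f)\,r\,d\lambda^{\otimes2}.
\]
Both block sums have mean zero, so their covariance under the coupling is
\[
\E(\rho U_{f\otimes f})=\E(\rho_0U_{f\otimes f})=-\frac12\int(f\otimes f)\,r\,d\lambda^{\otimes2}.
\]
The variance of the total sum is therefore $N\|f^\perp\|_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Define the \emph{gain} of a sample by $\mathcal G(f)=N\Var[f(X)]-\Var[\sum_kf(\tilde X(k))]$. A sample is universal if $\mathcal G\ge0$, and perfect if $\mathcal G(f)=N|\E[T(X)f(X)]|^2$. Gains add when independent samples are joined.

We first reduce (i) and (iii) to first order moment matching. No nontrivial combination of the $T_i$ is constant, so the vectors $\partial_jT(x)$, with $x\in\R^n$ and $j\le n$, span $\R^m$. For $\ell\ge m$, some $m\times m$ Jacobian minor of the map $(x_1,\dots,x_\ell)\mapsto\sum_iT(x_i)$ is therefore a nonzero polynomial. So this map is a submersion almost everywhere. If $X_1,\dots,X_\ell$ are independent with law $\mu$, it follows that the law $\lambda$ of
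\[
Y=\ell^{-1/2}\sum_{i=1}^\ell T(X_i)
\]
has a nonzero absolutely continuous part. It has mean zero and covariance $I$.

Given a sample $y_1,\dots,y_{N'}$ of $\lambda$, draw for each $k$, conditionally independently, an $\ell$-tuple from the law of $(X_1,\dots,X_\ell)$ given $Y=y_k$. This is a sample of $\mu$ of size $\ell N'$, and $\mathcal M_t$ occurs when $\sum_ky_k=0$. Put $\bar f(y)=\E[\sum_if(X_i)\mid Y=y]$. By the law of total variance, the gain of the new sample at $f$ equals the gain of the old one at $\bar f$. Also,
\[
\Var[\bar f(Y)]\le\ell\,\Var[f(X)],\qquad|\E[Y\bar f(Y)]|^2=\ell\,|\E[T(X)f(X)]|^2 .
\]
Every large $N$ equals $mN'+(m+1)N''$ with $N'$ and $N''$ both of order $N$. We use $\ell=m$ and $\ell=m+1$ and join the two samples. It thus suffices to prove (i) and (iii) for $\lambda$, with order one. Choose a bounded Borel set $E_0$ such that $\lambda_0=\lambda|_{E_0}$ is nonzero and has a bounded density.

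(i) If $X$ is bounded, then $\lambda$ is admissible for all large $N$, and Proposition \ref{prop:core} applies.

(ii) Clearly $N\ge2$. After a random permutation, the sample is exchangeable. By polarization, (\ref{eq:perf}) then says that $(\tilde X(1),\tilde X(2))$ has law
\begin{equation}\label{eq:pair}
\Big(1-\frac{K(x,y)}{N-1}\Big)\mu(dx)\mu(dy).
\end{equation}
The density is continuous and nonnegative almost everywhere, so $K\le N-1$ on $\mathrm{supp}(\mu)^2$. Since $K(x,x)\to\infty$ as $|x|\to\infty$, the support is bounded.

(iii) Let $J=\{|x|\le(N-1)^{1/20}\}$, and put
\[
a=\Big(\int_Jxx^\T d\lambda\Big)^{-1}\int_Jx\,d\lambda,\qquad\omega(x)=1_J(x)\frac{1-a\cdot x}{1+|a|R},\qquad\delta=1-\int\omega\,d\lambda .
\]
All moments of $\lambda$ are finite, so $|a|$, $\delta$ and $\int|x|^2(1-\omega)d\lambda$ are $\OO(N^{-A})$ for every $A$. For large $N$ we have $0\le\omega\le1$ and $\int x\omega\,d\lambda=0$. Write
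\[
\lambda=(1-\delta)\lambda_1+\delta\lambda_2,\qquad\lambda_1=\omega\lambda/(1-\delta).
\]
Then $\lambda_1$ is admissible for both $N-1$ and $N$. If $\delta=0$, Proposition \ref{prop:core} finishes the proof, so assume $\delta>0$.

With probability $1-N\delta$, take the sample of $\lambda_1$ of size $N$ from Proposition \ref{prop:core}. Otherwise, take the one of size $N-1$ and add an independent point with law $\lambda_2$. After a random permutation this is a sample of $\lambda$. Its sum vanishes with probability at least $1-N\delta$.

Let $\int f\,d\lambda=0$, and put
\[
\Delta=\int f\,d\lambda_2-\int f\,d\lambda_1,\qquad z=\int xf\omega\,d\lambda,\qquad M=\int xx^\T\omega\,d\lambda .
\]
The law of total variance gives
\begin{align*}
\frac1N\Var\Big[\sum_kf(x_k)\Big]&=(1-\delta)\Var_{\lambda_1}f-z^\T M^{-1}z+\delta\Var_{\lambda_2}f+\delta(1-N\delta)\Delta^2,\\
\Var_\lambda f&=(1-\delta)\Var_{\lambda_1}f+\delta\Var_{\lambda_2}f+\delta(1-\delta)\Delta^2 .
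\end{align*}
Hence $\mathcal G(f)/N=z^\T M^{-1}z+(N-1)\delta^2\Delta^2\ge0$, and the sample is universal. Finally, $M=I+\OO(N^{-A})$ and $\delta\Delta^2\le2\Var_\lambda f$. The Cauchy--Schwarz inequality gives $z=\int xf\,d\lambda+\OO(N^{-A})\|f\|_2$. So $\mathcal G(f)/N=|\int xf\,d\lambda|^2+\OO(N^{-A})\Var_\lambda f$ for every $A$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:1}]
By (\ref{eq:pair}), the second term in $\hat\sigma^2$ has expectation
\[
\iint(1+K(x,y))f(x)f(y)\,\mu(dx)\mu(dy)=\E[f(X)]^2+|\E[T(X)f(X)]|^2 .
\]
This proves the first claim. Since $K$ is bounded on $\mathrm{supp}(\mu)^2$,
\[
\hat\sigma^2=(1+\OO(N^{-1}))\tilde I_N(f^2)-\tilde I_N(f)^2-|\tilde I_N(fT)|^2 .
\]
By (\ref{eq:univ}) and truncation, $\tilde I_N(g)\to\E[g(X)]$ in $L^1$ for every $g\in L^1(\mu)$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:trace}]
We may assume that $N\ge2$ and that the sample is exchangeable. Then
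\[
\beta(f)=\mathcal G(f)/N=-(N-1)\,\mathrm{Cov}\big(f(\tilde X(1)),f(\tilde X(2))\big)
\]
is a bounded nonnegative quadratic form on $L^2(\mu)$. For any Borel set $A$, we have $\beta(1_A)\le(N-1)\mu(A)^2$. So the trace of $\beta$ on the step functions of a finite partition $\mathcal A$ is $\sum_{A\in\mathcal A}\beta(1_A)/\mu(A)\le N-1$. Since $\beta\ge0$ and the $g_i$ are orthonormal, $\sum_i\beta(\E_\mu[g_i\mid\mathcal A])$ is at most this trace. Refining the partition gives $\sum_i\beta(g_i)\le N-1$.
\end{proof}

\section{Proof of main results: high-dimensional normal distributions}\label{sec:4}

In this section, constants depend only on $t$. We use two standard facts about a standard normal vector $\xi$ of any dimension. For $p\ge2$, the Maurey--Pisier inequality \cite{Pis86} states that
\begin{equation}\label{eq:mp}
\|F(\xi)-\E F(\xi)\|_p\le C\sqrt p\,\|\nabla F(\xi)\|_p
\end{equation}
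for locally Lipschitz $F$. Hypercontractivity states that $\|g(\xi)\|_p\le(p-1)^{k/2}\|g(\xi)\|_2$ for polynomials $g$ of degree at most $k$ with values in a Euclidean space.

We generate the sample as the endpoints of $N$ Brownian motions, correlated so that the errors in the sample moments do not move. Walks that respect linear constraints and have nearly isotropic increments come from discrepancy theory; see \cite{Ban19}. Here we also need every increment to have variance exactly one, so that each path remains Brownian. The next lemma is a quantitative form of the construction in \cite[Theorem 4.2]{SCPW12}.

\begin{lem}\label{lem:corr}
Let $0<\varepsilon\le1/2$. Let $\Pi$ be the orthogonal projection onto a subspace $U\subset\R^N$, and suppose $\Pi_{kk}\le\varepsilon/2$ for all $k$. There is a matrix $\Gamma(U)$, depending smoothly on $\Pi$, such that $\Gamma\Gamma^\T$ has unit diagonal and
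\[
I-\Pi\preceq\Gamma\Gamma^\T\preceq(1+\varepsilon)(I-\Pi),\qquad\|\Gamma-I\|_{\mathrm{HS}}^2\le2\dim U .
\]
\end{lem}

\begin{proof}
Take $\Gamma=(I-\Pi)\,\mathrm{diag}(\sqrt{1+y_k})$. The diagonal condition is the linear system
\[
y_k=(1-\Pi_{kk})^{-2}\Big(\Pi_{kk}-\sum_{l\ne k}\Pi_{kl}^2y_l\Big).
\]
We have $\sum_{l\ne k}\Pi_{kl}^2=\Pi_{kk}(1-\Pi_{kk})$. Hence the right side maps $[0,1]^N$ into $[0,\varepsilon]^N$ and has Lipschitz constant at most $1/3$ in the maximum norm. The system is therefore nonsingular, and its solution lies in $[0,\varepsilon]^N$. This gives smoothness and the two matrix inequalities. Also, $\|\Gamma-I\|_{\mathrm{HS}}^2=2N-2\,\mathrm{tr}\,\Gamma\le2N-2\,\mathrm{tr}(I-\Pi)$.
\end{proof}

Adding independent Brownian bridges, write $X(k)=W_k(1)$, where $W_1,\dots,W_N$ are independent Brownian motions in $\R^n$. Let $W^j\in\R^N$ collect their $j$-th coordinates. We consider paths $Y_1,\dots,Y_N$ in $\R^n$ whose $j$-th coordinates satisfy
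\begin{equation}\label{eq:sys}
Y^j(s)=\int_0^s\Gamma_j\,dW^j,\qquad(\Gamma_j\Gamma_j^\T)_{kk}=1,\qquad\Gamma_j\Gamma_j^\T\preceq(1+\varepsilon)I,
\end{equation}
where the $\Gamma_j$ are progressively measurable in the filtration of $W$. By L\'evy's characterization, each $Y_k$ is a standard Brownian motion. So $\tilde X(k)=Y_k(1)$ is a sample of $\mu$.

For $f\in L^2(\mu)$, let $u(y,s)=\E f(y+\sqrt{1-s}\,X)$ and $v_j(s)=(\partial_ju(Y_k(s),s))_{k\le N}$. It\^o's formula and the It\^o isometry for a single path give
\begin{equation}\label{eq:ito}
\sum_k\big(f(Y_k(1))-\E f(X)\big)=\sum_j\int_0^1v_j\cdot dY^j,\qquad\sum_j\int_0^1\E|v_j|^2ds=N\Var[f(X)].
\end{equation}
Therefore
\begin{equation}\label{eq:var}
\Var\Big[\sum_kf(Y_k(1))\Big]=\sum_j\int_0^1\E|\Gamma_j^\T v_j|^2ds\le(1+\varepsilon)N\Var[f(X)].
\end{equation}
The same inequality holds for functions of $Y_k(s)$ at any fixed time $s$.

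Put $r=t-1$ and $d=\binom{n+r}{r}$. Let $h(x)=(h_\alpha(x))_{|\alpha|\le r}\in\R^d$ list the orthonormal Hermite polynomials of degree at most $r$. Let $H(s)$ be the $N\times d$ matrix with rows $h(Y_k(s)/\sqrt s)$. The following lemma, proved in Appendix 2, holds however the $\Gamma_j$ are chosen.

\begin{lem}\label{lem:gram}
Let $p\ge\max(2,n+\log N)$ and $N\ge Cp^r$, with $C$ sufficiently large. For every system (\ref{eq:sys}) with $\varepsilon\le1$, every $k$ and every $0<b\le1$,
\[
\Big\|\sup_{b/2\le s\le b}\|N^{-1}H(s)^\T H(s)-I\|\Big\|_p\le C'\sqrt{p^r/N},\qquad\Big\|\sup_{b/2\le s\le b}|h(Y_k(s)/\sqrt s)|^2\Big\|_p\le C'p^r .
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:2}]
(i) Let $p=\lceil C_1L\rceil$, $s_0=2^{-p}$ and $\kappa=\varepsilon N/4$. We choose $C_1$ large, and then $C_t$ large in terms of $C_1$. In this way $N/p^r$ and $\kappa/p^r$ exceed any prescribed constant. Call a time $s$ \emph{good} if
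\[
H(s)^\T H(s)\succ\tfrac N2I\qquad\text{and}\qquad\max_k|h(Y_k(s)/\sqrt s)|^2<\kappa .
\]
At a good time, the projection $\Pi(s)$ onto the range of $H(s)$ has diagonal entries at most $2\kappa/N=\varepsilon/2$. So Lemma \ref{lem:corr} applies to every subspace of this range.

\emph{Construction.} Let $\Phi(s)=H(s)\,\mathrm{diag}(s^{|\alpha|/2})$, and let
\[
S_j(s)=\int_0^s\Phi^\T dY^j\in\R^d .
\]
If $f\in\mathcal P_t$, then $v_j(s)=\Phi(s)a_j$, where $a_j$ is the vector of Hermite coefficients of $\partial_jf$. By (\ref{eq:ito}), the event $\mathcal M_t$ occurs whenever $S_j(1)=0$ for all $j$.

Let $\tau$ be the first time in $[s_0,1]$ that is not good, and let $\zeta_j$ be the first zero of $S_j$ in $[s_0,1]$. Each is $\infty$ if there is no such time. Put $e_j=S_j(s_0)$. For $s<s_0$ and for $s\ge\tau$, take $\Gamma_j=I$. For $s_0\le s<\tau$, take $\Gamma_j=\Gamma(U_j)$, where
\[
U_j=\begin{cases}\{\Phi(s)a:\ a\cdot e_j=0\},&s<\zeta_j,\\ \{\Phi(s)a:\ a\in\R^d\},&s\ge\zeta_j .\end{cases}
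\]
The $\Gamma_j$ are bounded. Between the finitely many switching times, the coefficients of the equations for $(Y,S)$ are smooth, and the set of good states is open. Hence there is a unique strong solution, and it satisfies (\ref{eq:sys}). Now (\ref{eq:g1}) follows from (\ref{eq:var}), and
\[
nND^2=\sum_j\int_0^1\E\|\Gamma_j-I\|_{\mathrm{HS}}^2\,ds\le2nd .
\]

\emph{Exact matching.} Cover $[s_0,1]$ by $p$ dyadic intervals. Lemma \ref{lem:gram} and Markov's inequality give $\PP(\tau\le1)\le p(N+1)e^{-p}$.

On $[s_0,\tau)$, the matrix $\Gamma_j^\T$ annihilates $U_j$. So $S_j$ stays on the line $\R e_j$ until $\zeta_j$, and stays at zero afterwards. Suppose $e_j\ne0$, and let $\hat e=e_j/|e_j|$. Before $\min(\tau,\zeta_j)$, the quadratic variation of the martingale $\hat e\cdot S_j$ grows at the rate
\[
|\Gamma_j^\T\Phi\hat e|^2\ge\min_{a\cdot\hat e=0}|\Phi(\hat e-a)|^2\ge\tfrac N2s^r .
\]
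On the event $\{\tau=\zeta_j=\infty\}$, this martingale starts at $|e_j|$ and stays positive while its quadratic variation reaches $cN$. By time change and the reflection principle, this has conditional probability at most $C|e_j|/\sqrt N$. Moreover $\E|e_j|^2\le Nds_0$, and $n,d,p\le N\le e^L$. For $C_1$ large, we conclude that
\begin{equation}\label{eq:fail}
1-\PP(\mathcal M_t)\le p(N+1)e^{-p}+Cn\sqrt{ds_0}\le2^{-8}9^{-t}e^{-6L}.
\end{equation}

\emph{The variance formula.} Let $g\in\mathcal P_t$. The error of $\tilde I_N(g)$ vanishes on $\mathcal M_t$. By the Cauchy--Schwarz and Minkowski inequalities, hypercontractivity and (\ref{eq:fail}),
\begin{equation}\label{eq:low}
N\Var[\tilde I_N(g)]\le N\|g(X)-\E g(X)\|_4^2\,(1-\PP(\mathcal M_t))^{1/2}\le\tfrac1{16}e^{-2L}\Var[g(X)].
\end{equation}

Next let $f$ be orthogonal to $\mathcal P_t$. Fix $j$ and $s\in[s_0,1)$, and let $\eta^2=\E[\partial_ju(Y_1(s),s)^2]$, so that $\E|v_j|^2=N\eta^2$. Put
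\[
\psi(y)=h(y/\sqrt s)\,1_{\{|h(y/\sqrt s)|^2<\kappa\}}\,\partial_ju(y,s).
\]
Under the law of $Y_1(s)$, the function $\partial_ju(\cdot,s)$ is orthogonal to $\mathcal P_r$. Also $\||h(X)|^2\|_p\le\kappa/e$ by Lemma \ref{lem:gram}. Hence
\[
|\E\psi(Y_1(s))|^2\le\eta^2\,\E\big[|h(X)|^21_{\{|h(X)|^2\ge\kappa\}}\big]\le\eta^2\kappa e^{-p}.
\]
On $\{s<\tau\}$ we have $|\Pi(s)v_j|^2\le\frac2N|H^\T v_j|^2=\frac2N|\sum_k\psi(Y_k(s))|^2$. Applying (\ref{eq:var}) at time $s$ to each component of $\psi$ gives
\[
\E\big[|\Pi(s)v_j|^21_{\{s<\tau\}}\big]\le2\kappa\eta^2\big(1+\varepsilon+Ne^{-p}\big)\le4\kappa\eta^2=\varepsilon\,\E|v_j|^2 .
\]
Since $\Gamma_j\Gamma_j^\T\succeq I-\Pi(s)1_{\{s_0\le s<\tau\}}$, equations (\ref{eq:ito}) and (\ref{eq:var}) yield
\begin{equation}\label{eq:high}
(1-\varepsilon)\Var[f(X)]\le N\Var[\tilde I_N(f)]\le(1+\varepsilon)\Var[f(X)].
\end{equation}
A general $f$ is the sum of a polynomial in $\mathcal P_t$ and a function orthogonal to $\mathcal P_t$ with variance $\sigma_t^2(f)$. Combining (\ref{eq:low}) and (\ref{eq:high}), and bounding the covariance by the Cauchy--Schwarz inequality, proves (\ref{eq:g2}).

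(ii) We start with a moment bound. Let $g\in\mathcal P_t$ have mean zero and $\|g\|_2\le1$, and let $p=4n$. Put $V=(\sum_k|\nabla g(X(k))|^2)^{1/2}$. Then $\E V\le\sqrt{tN}$ and $|\nabla V|\le\max_k\|\nabla^2g(X(k))\|_{\mathrm{HS}}$. Two applications of (\ref{eq:mp}), followed by hypercontractivity, give
\begin{equation}\label{eq:mom}
\Big\|\sum_kg(X(k))\Big\|_p\le C\sqrt p\,\|V\|_p\le C\big(\sqrt{pN}+p^{t/2}N^{1/p}\big)\le C\big(\sqrt{nN}+n^{t/2}\big).
\end{equation}
For the last step, $N^{1/p}\le C$ if $N\le p^{2t}$, and $p^{t/2}N^{1/p}\le\sqrt N$ otherwise.

Let $\chi(x)$ list the $m'=\binom nt$ monomials $x_{i_1}\cdots x_{i_t}$ with $i_1<\dots<i_t$. Put $S=\sum_k\chi(X(k))$ and $\tilde S=\sum_k\chi(\tilde X(k))$. Then $\E|S|^2=Nm'$, and $\E|\tilde S|^2\le Nm'/4$ by assumption. Hence
\begin{equation}\label{eq:corr}
\E[S\cdot(S-\tilde S)]\ge Nm'/2\ge cNn^t .
\end{equation}
Let $\Lambda$ be the symmetric $t$-linear form with $\Lambda(x,\dots,x)=S\cdot\chi(x)$. For unit vectors $u_1,\dots,u_t$, the variable $\Lambda(u_1,\dots,u_t)$ is a sum of the kind bounded in (\ref{eq:mom}). The supremum $\|\Lambda\|$ over unit vectors is at most twice the maximum over a $1/(2t)$-net in each argument. There are at most $(1+4t)^{nt}$ such tuples and $p=4n$, so
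\[
(\E\|\Lambda\|^4)^{1/4}\le C\big(\sqrt{nN}+n^{t/2}\big).
\]
Now $|S\cdot(\chi(x)-\chi(y))|\le t\|\Lambda\|\,|x-y|\,(|x|+|y|)^{t-1}$. Both $X(k)$ and $\tilde X(k)$ are standard normal, so H\"older's inequality gives
\[
\E[S\cdot(S-\tilde S)]\le C\big(\sqrt{nN}+n^{t/2}\big)\,n^{(t-1)/2}\,N\sqrt n\,D .
\]
Comparison with (\ref{eq:corr}) gives $D\ge c\,(1+\sqrt{N/n^{t-1}})^{-1}$, as required.
\end{proof}

\section{Conclusions}

Normal distributions are special for affine moment matching, but not for moment matching in general. For every continuous distribution with finite moments, the moments up to any order can be matched outside a negligible event, with equal weights, no bias and no increase of variance for any integrand (Theorem \ref{thm:1}). For bounded distributions the matching holds almost surely, the variance is exactly that of the optimal control variates, and it can be estimated without bias from one run (Corollary \ref{cor:1}). For normal distributions in high dimension, a small adjustment of an independent sample attains this variance asymptotically if and only if $N/n^{t-1}\to\infty$ (Theorem \ref{thm:2}).

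Two questions remain. Theorem \ref{thm:1} is an existence result, and we have not determined how close the smallest perfect sample size is to the lower bound $1+\max K(x,x)$. The scheme of Theorem \ref{thm:2} is explicit, but it runs in continuous time and costs much more than an affine adjustment. We have not tested it numerically, and efficient implementation of either scheme is open.

\appendix

\section{Appendix 1}

\begin{proof}[Proof of Lemma \ref{lem:llt}]
The measure $\nu=w\lambda$ has mean zero and covariance $\Sigma_\nu$ between $I/4$ and $3I$. It satisfies $\lambda_0/4\le\nu|_{E_0}\le3\lambda_0$. Write its characteristic function as $\varphi=\varphi_0+\varphi_1$, where $\varphi_0$ is the contribution of $E_0$. The measure in the lemma has Fourier transform
\[
\hat p=\sum_{a\ge b}\binom ja\varphi_0^a\varphi_1^{j-a}.
\]
Since $j\nu(E_0)\ge2\theta B\ge2b$, the Chernoff bound gives $|\hat p-\varphi^j|\le e^{-cB}$. Since $b\ge2$,
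\[
|\hat p|\le j^2|\varphi_0|^2(|\varphi_0|+|\varphi_1|)^{j-2}.
\]
By Plancherel's theorem, $\int|\varphi_0|^2d\xi\le C$. So $\hat p$ is integrable, and $p_{j,b}$ is continuous. Because $\lambda_0$ has a density,
\[
|\varphi_0(\xi)|+|\varphi_1(\xi)|\le1-\tfrac14\big(\lambda_0(E_0)-|\hat\lambda_0(\xi)|\big)\le1-c\min(1,|\xi|^2).
\]
Fix a small absolute constant $c_0>0$. Fourier inversion gives, uniformly in $y$,
\[
p_{j,b}(y)=q_j(y)+\OO\big(B^2e^{-cB/R^2}\big),\qquad q_j(y)=(2\pi)^{-m}\int_{|\xi|\le c_0/R}e^{-\mathrm i\xi\cdot y}\varphi(\xi)^j\,d\xi .
\]
For $|\xi|\le c_0/R$ we have $|\varphi(\xi)-1+\frac12\xi^\T\Sigma_\nu\xi|\le R|\xi|^3$. Therefore
\[
e^{-2|\xi|^2}\le|\varphi|\le e^{-|\xi|^2/10},\qquad\big|\varphi^j-|\varphi|^j\big|\le CjR|\xi|^3e^{-j|\xi|^2/10}.
\]
The function $|\varphi|$ is even. Integrating these bounds gives
\[
q_j(0)\ge cB^{-m/2},\qquad|\nabla q_j(0)|\le CRB^{-1-m/2},\qquad\sup_y|\nabla^kq_j(y)|\le CB^{-(m+k)/2}\quad(0\le k\le4).
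\]
In particular $p_{j,b}\le CB^{-m/2}$. Take $q=q_{B-2}(0)$. Taylor's formula of order three for $y\mapsto q_{B-2}(-y)/q$ gives (\ref{eq:llt}), with the stated bounds on $F_1,F_2,F_3$.
\end{proof}

\section{Appendix 2}

We use the following case of a theorem of Tikhomirov \cite[Corollary 2]{Tik18}. Let $Z_1,\dots,Z_N$ be independent copies of a centered random vector $Z\in\R^d$ with identity covariance. Suppose that $N\ge2d$ and that $\E|a\cdot Z|^6\le M$ for all unit vectors $a$. Then, with probability at least $1-1/d$,
\begin{equation}\label{eq:tik}
\Big\|\frac1N\sum_kZ_kZ_k^\T-I\Big\|\le C\Big(\frac1N\max_k|Z_k|^2+M^{1/3}\sqrt{d/N}\Big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:gram}]
For $|\alpha|\le r$ we have $h_\alpha(x)^2\le C\prod_i(1+x_i^2)^{\alpha_i}$. Hence
\begin{equation}\label{eq:chr}
\sum_{|\alpha|\le q}h_\alpha(x)^2\le C(n+|x|^2)^q,\qquad0\le q\le r .
\end{equation}
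Together with Doob's inequality for $|Y_k|$, this proves the second estimate.

For the first estimate, consider first independent standard normal vectors $\xi_1,\dots,\xi_N$. Let $H_0$ have rows $h(\xi_k)$, and put
\[
G_0=N^{-1}H_0^\T H_0-I,\qquad F=\sup_{|a|=1}\big||H_0a|-\sqrt N\big| .
\]
Apply (\ref{eq:tik}) to the vectors $h(\xi_k)$ multiplied by independent random signs. Hypercontractivity bounds $M$, and $2\le d\le Cp^r$. By (\ref{eq:chr}), we have $\max_k|h(\xi_k)|^2\le Cp^r$ with probability at least $3/4$. So $F\le\sqrt N\|G_0\|\le Cp^{r/2}$ with probability at least $1/4$.

If $g=a\cdot h$ with $|a|=1$, then each $\partial_ig$ has degree at most $r-1$, and $\sum_i\|\partial_ig\|_2^2\le r$. So (\ref{eq:chr}) gives $|\nabla g(x)|^2\le C(n+|x|^2)^{r-1}$, and consequently
\[
|\nabla F|^2\le C\max_k(n+|\xi_k|^2)^{r-1}.
\]
Since $p\ge n+\log N$, inequality (\ref{eq:mp}) gives $\|F-\E F\|_{2p}\le Cp^{r/2}$. Together with the previous paragraph, this yields $\|F\|_{2p}\le Cp^{r/2}$. As $\|G_0\|\le2F/\sqrt N+F^2/N$, we obtain
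\begin{equation}\label{eq:iid}
\big\|\,\|G_0\|\,\big\|_p\le C\sqrt{p^r/N}.
\end{equation}

Write $hh^\T-I=\sum_{q=1}^{2r}A_q$, where the entries of $A_q$ lie in the $q$-th Wiener chaos. The Ornstein--Uhlenbeck operator with parameter $\rho\in[0,1]$ sends $G_0$ to $\sum_q\rho^qN^{-1}\sum_kA_q(\xi_k)$. It is an averaging operator, so it does not increase the norm in (\ref{eq:iid}). Interpolating at $2r+1$ fixed values of $\rho$ shows that each matrix $N^{-1}\sum_kA_q(\xi_k)$ satisfies the bound (\ref{eq:iid}).

To pass to the system (\ref{eq:sys}), we complete it to a Brownian motion, in the manner of an argument of Maurey (see \cite{EL14}). Let $W'$ be an independent copy of $W$, and let
\[
Y'^j(s)=\int_0^s(2I-\Gamma_j\Gamma_j^\T)^{1/2}dW'^j .
\]
By L\'evy's characterization, $(Y+Y')/\sqrt2$ is a standard Brownian motion in $\R^{nN}$. So for fixed $s$, the vectors $\xi_k=(Y_k(s)+Y_k'(s))/\sqrt{2s}$ are independent and standard normal. The matrices $2I-\Gamma_j\Gamma_j^\T$ have unit diagonal. Hence, given $W$, each $Y_k'(s)$ is normal with mean zero and covariance $sI$.

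The function $s^{q/2}A_q(y/\sqrt s)$ solves the backward heat equation. It follows that
\[
M_q(s)=\frac{s^{q/2}}N\sum_kA_q(Y_k(s)/\sqrt s)
\]
is a martingale, and that
\[
M_q(s)=(2s)^{q/2}\,\E\Big[\frac1N\sum_kA_q(\xi_k)\,\Big|\,W\Big].
\]
The inequalities of Jensen and Doob now give
\[
\Big\|\sup_{s\le b}\|M_q(s)\|\Big\|_p\le Cb^{q/2}\sqrt{p^r/N}.
\]
Since $N^{-1}H(s)^\T H(s)-I=\sum_{q=1}^{2r}s^{-q/2}M_q(s)$, the first estimate follows.
\end{proof}

\begin{thebibliography}{SCPW12}

\bibitem[Ban19]{Ban19} N. Bansal. On a generalization of iterated and randomized rounding. \emph{Proc. STOC}, 2019. arXiv:1811.01597.

\bibitem[BJ24]{BJ24} N. Bansal and H. Jiang. Quasi-Monte Carlo beyond Hardy--Krause. arXiv:2408.06475, 2024.

\bibitem[Bar95]{Bar95} J. Barraquand. Numerical valuation of high dimensional multivariate European securities. \emph{Management Science} 41, 1995.

\bibitem[BBG97]{BBG97} P. Boyle, M. Broadie and P. Glasserman. Monte Carlo methods for security pricing. \emph{J. Econom. Dynam. Control} 21, 1997.

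\bibitem[DT04]{DT04} J.-C. Deville and Y. Till\'e. Efficient balanced sampling: the cube method. \emph{Biometrika} 91, 2004.

\bibitem[DT05]{DT05} J.-C. Deville and Y. Till\'e. Variance approximation under balanced sampling. \emph{J. Statist. Plann. Inference} 128, 2005.

\bibitem[Dil25]{Dil25} T. Dillon. Fixed-strength spherical designs. arXiv:2502.06002, 2025.

\bibitem[DS98]{DS98} J.-C. Duan and J.-G. Simonato. Empirical martingale simulation for asset prices. \emph{Management Science} 44, 1998.

\bibitem[EL14]{EL14} R. Eldan and J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2116, Springer, 2014.

\bibitem[EZ60]{EZ60} S. M. Ermakov and V. G. Zolotukhin. Polynomial approximations and the Monte-Carlo method. \emph{Theory Probab. Appl.} 5, 1960.

\bibitem[Gla04]{Gla04} P. Glasserman. \emph{Monte Carlo Methods in Financial Engineering}. Springer, 2004.

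\bibitem[Haj64]{Haj64} J. H\'ajek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. \emph{Ann. Math. Statist.} 35, 1964.

\bibitem[HSSZ24]{HSSZ24} C. Harshaw, F. S\"avje, D. Spielman and P. Zhang. Balancing covariates in randomized experiments with the Gram--Schmidt walk design. \emph{J. Amer. Statist. Assoc.} 119, 2024.

\bibitem[Kup06]{Kup06} G. Kuperberg. Numerical cubature using error-correcting codes. \emph{SIAM J. Numer. Anal.} 44, 2006.

\bibitem[KLP17]{KLP17} G. Kuperberg, S. Lovett and R. Peled. Probabilistic existence of regular combinatorial structures. \emph{Geom. Funct. Anal.} 27, 2017.

\bibitem[Liu25]{Liu25} X. Liu. Asymptotic universal moment matching properties of normal distributions. arXiv:2508.03790, 2025.

\bibitem[Pis86]{Pis86} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.

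\bibitem[PS19]{PS19} F. Portier and J. Segers. Monte Carlo integration with a growing number of control variates. \emph{J. Appl. Probab.} 56, 2019.

\bibitem[PWW13]{PWW13} G. Puccetti, B. Wang and R. Wang. Complete mixability and asymptotic equivalence of worst-possible VaR and ES estimates. \emph{Insurance Math. Econom.} 53, 2013.

\bibitem[SCPW12]{SCPW12} J. Saunderson, V. Chandrasekaran, P. A. Parrilo and A. S. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. \emph{SIAM J. Matrix Anal. Appl.} 33, 2012.

\bibitem[SZ84]{SZ84} P. D. Seymour and T. Zaslavsky. Averaging sets: a generalization of mean values and spherical designs. \emph{Adv. Math.} 52, 1984.

\bibitem[Tik18]{Tik18} K. Tikhomirov. Sample covariance matrices of heavy-tailed distributions. \emph{Int. Math. Res. Not.}, 2018. arXiv:1606.03557.

\bibitem[Wan15]{Wan15} R. Wang. Current open questions in complete mixability. \emph{Probab. Surv.} 12, 2015.

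\end{thebibliography}

\end{document}
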